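# The value of intermediate maturities for options on multiple assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A European option on several assets can be superhedged with single-asset options of the same maturity. Adding earlier maturities and dynamic trading gives the multi-marginal martingale optimal transport bound, which may be lower. We prove that the two bounds are equal for baskets, spreads and all other convex piecewise affine payoffs, under explicit conditions on the individual option surfaces. The conditions involve neither the number of assets nor the number of maturities. For basket and spread calls, equality also holds for short-dated local volatility surfaces with every maturity quoted. For general payoffs we give estimates of optimal order on the difference. Finally, we prove a martingale version of Sklar's theorem, which characterises the surfaces that place no restriction on the terminal copula.

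## 1. Introduction

The price of an option on several assets depends on how these assets move together, and this is the part of a model about which the market says least. Calls on each single asset reveal its risk-neutral distribution at each quoted maturity (Breeden and Litzenberger, 1978), but no joint law. If only the option's own maturity is used, every copula is allowed (Sklar, 1959), and the highest arbitrage-free price solves an optimal transport (OT) problem. For a basket call this is the comonotone price, and the cheapest superhedge holds one call on each asset (Dhaene et al., 2002; Hobson et al., 2005). Earlier maturities add a constraint, since the assets must form one martingale with all the given marginals. The resulting *multi-marginal martingale optimal transport* (MMOT) problem goes back to Lim (2016) and extends the single-asset problem of Beiglböck et al. (2013).

Eckstein et al. (2021) developed numerical methods for MMOT in order to measure what the earlier maturities are worth. In their tables the bounds for a squared spread tighten, while the upper bound for a basket call does not move, up to numerical error. They noted that the latter only requires all assets to finish on the same side of certain strikes. They regarded this as typical, and gave an example with one constant asset where it fails. Their structural theorem treats covariance payoffs, two maturities and marginals linked by a convolution identity.

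Later work established dual attainment (Che, Lim and Sun, 2026) and incorporated cross-asset quotes (Che, Das, Lim and Sun, 2026). Hiew et al. (2023) showed that for supermodular payoffs two assets may be taken comonotone at the first date, and that three in general may not. For a single asset, Sester (2023) described in terms of optimisers and hedges when an intermediate marginal improves a bound. To our knowledge, no criterion that is stable under perturbation of the marginals was known to give equality of the MMOT and OT bounds.

We provide such criteria, for any number of assets and any set of maturities, including a continuum. Theorem 3.1 shows that if the marginals of the assets spread out at comparable relative speeds, then the terminal copula can be prescribed freely on a finite grid. The two bounds then coincide exactly for convex piecewise affine payoffs. For example, take symmetric unimodal marginals of fixed shape. Earlier maturities do not lower the bound for an at-the-money basket call as long as the ratio of forward variance to total variance differs by a factor of at most 3 across assets (Theorem 4.1). With 14 in place of 3 the statement is false. Theorem 3.5 proves equality for short-dated local volatility surfaces. In both settings the OT optimiser itself may be ruled out by the earlier quotes, and a different model attains its value.

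Theorem 5.3 determines when earlier maturities have no value for any payoff, in markets where several assets may carry the same surface. This happens if and only if every earlier marginal is a random weighted average of independent copies of the terminal one, with weights that are common to all assets and increase in time in a suitable order. Black–Scholes surfaces never have this property. Insensitivity for all payoffs is therefore rigid, whereas for piecewise affine payoffs it is stable.

Our constructions couple the assets through a common state, as in the static matching problems of Carlier and Ekeland (2010). The difficulty is that the next state must be independent of each asset's current price, given the current state. We handle this with a lemma that is essentially due to Strack and Yang (2024). Resampling at random times to produce scaled marginals is known for one asset; see Hamza and Klebaner (2007) and Hirsch et al. (2011). The random averages are those surveyed by Pitman (2018).

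The criteria of Section 3 are sufficient, and we do not claim that they are necessary. The exact results concern upper bounds. For lower bounds of convex payoffs we only obtain the estimate in Corollary 3.2.

Section 2 fixes the setting. Section 3 contains the two constructions, Section 4 applies them to concrete marginals, and Section 5 proves the martingale Sklar theorem.

## 2. The MMOT problem

Let $\mathbb T\subset(0,T]$ be a set of maturities containing $T$. A *surface* is a family $(\mu_t)_{t\in\mathbb T}$ of laws on $\mathbb R$, with finite first moments, which increases in the convex order $\preceq_{cx}$. We are given surfaces $(\mu_{t,i})_t$ for $i=1,\dots,d$. A *calibrated model* is an $\mathbb R^d$-valued martingale $(X_t)_{t\in\mathbb T}$ with $X_{t,i}\sim\mu_{t,i}$.

Let $\Pi$ be the set of couplings of $\mu_{T,1},\dots,\mu_{T,d}$. Call $\pi\in\Pi$ *attainable* if it is the law of $X_T$ in a calibrated model. A *payoff* is a continuous $c:\mathbb R^d\to\mathbb R$ with $|c(x)|\le\sum_if_i(x_i)$ for some continuous $f_i\in L^1(\mu_{T,i})$. We compare
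$$\mathsf{MMOT}(c):=\max_{\pi\text{ attainable}}\int c\,d\pi\ \le\ \mathsf{OT}(c):=\max_{\pi\in\Pi}\int c\,d\pi .$$
Lower price bounds are obtained from $-c$. Equality means that no superhedge using earlier options and dynamic trading is cheaper than the best static one.

It suffices to treat finite $\mathbb T$. Indeed, for finite $F\subset\mathbb T$ containing $T$, the laws attainable for $F$ form a compact convex set which decreases with $F$. A law in all these sets is attainable for $\mathbb T$, by compactness of the finite-dimensional laws and Kolmogorov's extension theorem. The martingale property survives the limit because the marginals are fixed. A *step* is a pair $s<t$ of consecutive maturities if $\mathbb T$ is finite, and any pair $s<t$ in $\mathbb T$ otherwise.

**Example 2.1.** Let $d=2$ and $\mu_{T,1}=\mu_{T,2}$. The comonotone law has $X_{T,1}=X_{T,2}$, which forces $X_{t,1}=X_{t,2}$. It is therefore not attainable once the two surfaces differ at a single maturity, however slightly.

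**Example 2.2.** Let $\mathbb T=(0,1]$, and let two centred assets have variances $vt^2$ and $vt^{2\kappa}$. Orthogonality of increments and the Cauchy–Schwarz inequality, along finer and finer partitions, give
$$\mathbb E[X_{1,1}X_{1,2}]\le v\int_0^1\sqrt{2t\cdot2\kappa t^{2\kappa-1}}\,dt=vH_\kappa,\qquad H_\kappa:=\frac{2\sqrt\kappa}{1+\kappa}. \tag{2.1}$$

We now collect some tools. Quantile functions $q_\alpha:(0,1)\to\mathbb R$ are taken *nonincreasing*, and $\bar v:=\min(v,1-v)$. For a finite measure $\alpha$ with finite first moment and $v\in[0,1]$, put
$$G_\alpha(v):=\inf_y\int\big[(1-v)(x-y)^++v(y-x)^+\big]\alpha(dx),\qquad D(\alpha):=2G_\alpha(\tfrac12)=\inf_y\int|x-y|\,\alpha(dx).$$
We write $G_X$ when $\alpha$ is the law $\mathcal L(X)$. The following facts are elementary.

**(G1)** For a probability measure, $G_\alpha(v)=\int_0^v(q_\alpha-\int x\,d\alpha)$. Hence for laws with equal means, $\alpha\preceq_{cx}\alpha'$ if and only if $G_\alpha\le G_{\alpha'}$. Also $G_{X+Y}\le G_X+G_Y$, with equality for comonotone $X,Y$, and $G_X(v)\le\|X\|_\infty\bar v$ for centred $X$.

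**(G2)** The map $\alpha\mapsto G_\alpha$ is positively homogeneous and superadditive, hence monotone. We have $G_\alpha(v)\ge D(\alpha)\bar v$. If $\alpha$ lives on an interval of length $\ell$, then $G_\alpha(v)\le\ell\,\alpha(\mathbb R)\bar v$.

Let $(S,P)$ be a standard probability space and $(n_\theta)_{\theta\in S}$ a kernel on $\mathbb R$ whose mixture has a finite first moment. Its *barycentre* (Agueh and Carlier, 2011) is the law $\beta$ with $q_\beta=\int q_{n_\theta}P(d\theta)$. Thus $G_\beta=\int G_{n_\theta}P(d\theta)$.

**Lemma 2.3** (cf. Strack and Yang, 2024). *If $\alpha\preceq_{cx}\beta$, there is a kernel $k(x,\theta;dy)$ such that*
$$\int k(x,\theta;\cdot)\,\alpha(dx)=n_\theta\ \text{ for all }\theta,\qquad \iint y\,k(x,\theta;dy)P(d\theta)=x\ \text{ for }\alpha\text{-a.e. }x.$$

*Proof.* By Strassen (1965), there are $X\sim\alpha$ and a uniform $V$ with $\mathbb E[q_\beta(V)\mid X]=X$. Let $k(x,\theta;\cdot)$ be the law of $q_{n_\theta}(V)$ given $X=x$. ∎

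## 3. Constructions of extremal models

We present two constructions. In the first, a common state is redrawn at random times throughout the life of the option. In the second, the assets follow a common Brownian motion until shortly before $T$, and only the paths near the exercise boundary are then coordinated.

### 3.1. Comparable surfaces - a resampling approach

After a translation all marginals are centred. Write $q_{t,i}$ for the quantile function of $\mu_{t,i}$. For each $i$, fix a partition of $(0,1)$ into finitely many intervals, called *cells*.

Let $U$ be uniform, $J$ the cell containing $U$, $Y=q_{t,i}(U)$ and $\bar Y=\mathbb E[Y\mid J]$. Let $\beta_{t,i}$ be the barycentre of the laws of $Y$ given $J$, and put
$$D_{t,i}:=D(\beta_{t,i}),\qquad \gamma_{t,i}:=\sup\{\eta\ge0:\ \mathcal L(-\eta\bar Y)\preceq_{cx}\beta_{t,i}\}.$$
Thus $D_{t,i}$ is the mean distance of $Y$ from the median of its cell. We assume $D_{t,i}>0$, which is automatic for atomless marginals. By (G1) and (G2), $\gamma_{t,i}\ge D_{t,i}/\|\bar Y\|_\infty>0$.

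**Condition (R).** For every step $s<t$ there are $h\in[0,1]$ and $r_1,\dots,r_d\in[0,1-h]$ such that
$$\frac{1-h-r_i}{\gamma_{t,i}}+\frac{\|q_{s,i}-r_iq_{t,i}\|_\infty}{D_{t,i}}\le h,\qquad i=1,\dots,d. \tag{3.1}$$

The first term measures how much faster than the common speed $h$ asset $i$ spreads out. The second measures its change of shape. The assets interact only through $h$. A *copula* below is a law on $(0,1)^d$ with uniform marginals.

**Theorem 3.1.** (i) *Assume* (R)*. For every copula $C$ there is a copula $C'$, giving each product of cells the same mass as $C$, whose image under $(q_{T,1},\dots,q_{T,d})$ is attainable.*

(ii) *Let $c$ be the maximum of $m$ affine functions. There are partitions with at most $m$ cells each, depending only on $c$ and the terminal marginals, for which* (R) *implies*
$$\mathsf{MMOT}(c)=\mathsf{OT}(c).$$
*For $c(x)=(\sum_iw_ix_i-K)^+$, let $p$ be the exercise probability under an OT optimiser. Then $(0,1)$ is cut at $p$ if $w_i\ge0$, and at $1-p$ if $w_i<0$.*

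Part (ii) covers calls and puts on baskets and spreads, calls on the maximum and puts on the minimum. The next statement does not refer to partitions.

**Corollary 3.2.** *Suppose that $\mu_{t,i}$ has a bounded density $\rho_{t,i}$. Let $\eta\ge0$ be such that for every step there is $h\in[0,1]$ with*
$$\|q_{s,i}-(1-h)q_{t,i}\|_\infty\,\|\rho_{t,i}\|_\infty\le\eta h,\qquad i=1,\dots,d.$$

(i) *If $\eta\le1/(4m)$, then $\mathsf{MMOT}(c)=\mathsf{OT}(c)$ for every maximum $c$ of $m$ affine functions.*

(ii) *If $\mu_{T,i}$ lives on an interval of length $\ell_i$ and $|c(x)-c(y)|\le\sum_iL_i|x_i-y_i|$, then*
$$\mathsf{OT}(c)-\mathsf{MMOT}(c)\le8\eta\sum_iL_i\ell_i .$$

Both results rest on the following construction, in which the common state is arbitrary.

**Proposition 3.3.** *Let $\mathbb T$ be finite. Let $(n^i_{t,\theta})_{\theta\in S}$ be kernels with $\int n^i_{t,\theta}P(d\theta)=\mu_{t,i}$ and barycentres $\beta_{t,i}$. Suppose that for every step there are $h\in[0,1]$ and, for each $i$, a random vector $(\Theta,Y,R)$ with $\Theta\sim P$, $\mathcal L(Y\mid\Theta)=n^i_{t,\Theta}$ and*
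$$n^i_{s,\Theta}\preceq_{cx}\mathcal L\big((1-h)Y+hR\mid\Theta\big)\ \text{ a.s.},\qquad \mathcal L(R)\preceq_{cx}\beta_{t,i}. \tag{3.2}$$
*Then there are a calibrated model and variables $\Theta_t\sim P$ with $\mathcal L(X_{t,i}\mid\Theta_t)=n^i_{t,\Theta_t}$ for all $t$ and $i$.*

*Proof.* At the first maturity, draw the state from $P$ and then the assets from their kernels. Suppose the model is built up to $s$, and let $\mathcal F_s$ be generated by all states and prices so far.

We use the first relation in (3.2) and the conditional form of Strassen's theorem (Leskelä and Vihola, 2017). For each $i$, they allow us to draw $(Y_i,R_i)$ from a kernel depending only on $(\Theta_s,X_{s,i})$, so that $(\Theta_s,Y_i,R_i)$ has the given law and
$$\mathbb E[(1-h)Y_i+hR_i\mid\mathcal F_s]=X_{s,i}.$$
Let $k_i$ be the kernel of Lemma 2.3 for $\alpha=\mathcal L(R_i)$ and $n^i_{t,\cdot}$. Toss one independent coin for the whole market.

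- With probability $1-h$, set $\Theta_t=\Theta_s$ and $X_{t,i}=Y_i$.
- With probability $h$, draw $\Theta_t\sim P$ independently of everything, and then draw each $X_{t,i}$ from $k_i(R_i,\Theta_t;\cdot)$.

In both cases $(\Theta_t,X_{t,i})$ has the required law. Given $\mathcal F_s$ and all $(Y_j,R_j)$, the mean of $X_{t,i}$ is $(1-h)Y_i+hR_i$. Hence $\mathbb E[X_t\mid\mathcal F_s]=X_s$. ∎

*Proof of Theorem 3.1.* (i) The laws described in the statement form a compact set, so we may take $\mathbb T$ finite. Let $S$ be the set of products of cells, with $P$ given by $C$. Let $n^i_{t,\theta}$ be the law of $q_{t,i}(U)$ given that $U$ lies in the $i$-th factor of $\theta$. Its barycentre is $\beta_{t,i}$.

Fix a step and an asset, and drop the index $i$. Given $\Theta$, let $U$ be uniform on this asset's cell. Put $Y=q_t(U)$ and define $R$ by
$$hR=(q_s-rq_t)(U)-(1-h-r)\bar Y.$$
If $h=0$, the right side vanishes by (3.1), and we take $R=0$. The variable $R$ is centred. By (G1), (G2) and (3.1),
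$$hG_R(v)\le\|q_s-rq_t\|_\infty\bar v+\frac{1-h-r}{\gamma_t}G_{\beta_t}(v)\le hG_{\beta_t}(v).$$
This gives the second relation in (3.2). Next,
$$(1-h)Y+hR=q_s(U)+(1-h-r)(Y-\bar Y).$$
On each cell both summands are nonincreasing in $U$, and the second has mean zero. The first relation in (3.2) follows from (G1). By Proposition 3.3, given $\Theta_T$, we can write $X_{T,i}=q_{T,i}(U_i)$ with $U_i$ uniform on the $i$-th factor of $\Theta_T$. Let $C'$ be the law of $(U_1,\dots,U_d)$.

(ii) Write $c(x)=\max_k(g_{k,0}+\sum_ig_{k,i}x_i)$. Let $Z$ have an OT-optimal law, let $\Theta$ be an index attaining the maximum at $Z$, and let $p_k=\mathbb P(\Theta=k)$. For each $i$, cut $(0,1)$ into intervals $I_{k,i}$ of lengths $p_k$, arranged in order of decreasing $g_{k,i}$. The Hardy–Littlewood inequality gives
$$\mathsf{OT}(c)\le\sum_k\Big(p_kg_{k,0}+\sum_ig_{k,i}\int_{I_{k,i}}q_{T,i}\Big).$$
Apply (i) to the copula that spreads mass $p_k$ uniformly over $\prod_iI_{k,i}$. In the resulting model, bound $c$ from below by its $k$-th affine function on the $k$-th product. The expectation of this lower bound is the right side above. ∎

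*Proof of Corollary 3.2.* A measure $\alpha$ of mass $p$ with density at most $\rho$ has $D(\alpha)\ge p^2/(4\rho)$. For any partition into at most $m$ cells, therefore,
$$D_{t,i}\ge\frac1{4m\|\rho_{t,i}\|_\infty}. \tag{3.3}$$
So (R) holds with $r_i=1-h$ whenever $\eta\le1/(4m)$. This proves (i).

Part (ii) is trivial for $\eta>1/4$, and the case $\eta=0$ follows by a limit. Otherwise take $m=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$ equal cells and apply Theorem 3.1(i) to an OT optimiser. The two terminal vectors can be coupled so that they always come from the same product of cells. Their $i$-th coordinates then differ by at most $\ell_i/m$ in $L^1$. ∎

**Remark.** Let $\mathbb T$ be finite and $q_{t,i}=a(t)q_i$, with atomless laws and $a>0$ strictly increasing. Then (3.1) holds with left side zero and $h>0$. For partitions into at most $m$ cells, $D_{t,i}$ is at least the $m$-point $L^1$ quantisation error of $\mu_{t,i}$, which is positive and continuous in the marginal. Hence $\mathsf{MMOT}=\mathsf{OT}$, for all maxima of $m$ affine functions, on a $\mathcal W_\infty$-neighbourhood of these surfaces.

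### 3.2. Local volatility surfaces - a pooling approach

In Proposition 3.3 the state is redrawn with a probability that does not depend on the prices. A positive asset close to zero cannot follow such a state. We now give a construction that does apply to surfaces of Black–Scholes type.

Let $\mu_{t,i}$ be the law at time $t$ of the solution to
$$dX_{t,i}=\sigma_i(t,X_{t,i})\,dW_t,\qquad X_{0,i}=x_i. \tag{3.4}$$

**Assumption 3.4.** There is $B\ge1$ with the following property. Each $\sigma_i$ is smooth and positive on $[0,1]\times J_i$, where $J_i$ is an open interval containing $[x_i-1/B,x_i+1/B]$, and:

1. $\psi_i(t,x):=\int_{x_i}^xdy/\sigma_i(t,y)$ maps $J_i$ onto $\mathbb R$, and $|\partial_x\sigma_i|+|\partial_t\psi_i|\le B$;
2. for $|x-x_i|\le1/B$, the functions $\sigma_i$, $1/\sigma_i$ and the derivatives of $\sigma_i$ up to order three are bounded by $B$.

This includes Black–Scholes models and all smooth, positive, time-homogeneous Lipschitz volatilities on $\mathbb R$. It also allows any smooth positive modification of these, in time and price, on a compact range of prices. By Itô's formula, $\psi_i(t,X_{t,i})-W_t$ has a drift bounded by $B$ and no martingale part. So (3.4) has a unique strong solution, and it is a martingale since $\sigma_i$ has linear growth.

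**Theorem 3.5.** *For every $B\ge1$ and $p_0\in(0,1/2)$ there is $T_0>0$ such that the following holds. Let $T\le T_0$ and $\mathbb T=(0,T]$, and let any number of assets satisfy Assumption 3.4. Take $p\in[p_0,1-p_0]$ and weights $w_i\ne0$, and define $K_i$ by $\mathbb P(w_iX_{T,i}>K_i)=p$. Then for $c(x)=(\sum_iw_ix_i-\sum_iK_i)^+$,*
$$\mathsf{MMOT}(c)=\mathsf{OT}(c)=\sum_i\mathbb E(w_iX_{T,i}-K_i)^+ .$$

The strikes covered are those whose comonotone exercise probability lies in $[p_0,1-p_0]$. The comonotone law need not be attainable, however small $T$ is. To see this, take two identical Black–Scholes assets, add to one call surface a small smooth bump compactly supported in $(0,T)\times(0,\infty)$, and use Example 2.1.

The main step turns approximate agreement shortly before maturity into exact agreement at maturity. We state it for $T=1$. Let $C_i(t,x)=\int(y-x)^+\mu_{t,i}(dy)$. For $\Lambda\ge1$ put
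$$A=14\Lambda^2,\qquad\delta=(10\Lambda A)^{-2},\qquad t_0=1-\delta,\qquad b=2\Lambda A\delta,\qquad b'=\frac{A\delta}{4\Lambda}.$$

**Proposition 3.6.** *Suppose that $\mu_{1,i}(K_i,\infty)=p$ for all $i$, and that $C_i$ is absolutely continuous in $t\in[t_0,1]$ with derivative $\vartheta_i\ge0$. Suppose that on $[t_0,1]\times[K_i-1,K_i+1]$ the function $C_i$ is smooth, with*
$$\rho_i:=\partial_{xx}C_i\ge1/\Lambda,\qquad1/\Lambda\le\vartheta_i\le\Lambda,\qquad|\partial_x\vartheta_i|\le\Lambda,\qquad|\partial_{xx}\vartheta_i|\le\Lambda. \tag{3.5}$$
*Consider a model calibrated up to $t_0$ with a state $\Theta\in\{+,0,-\}$, known at $t_0$, which takes these values with probabilities $p-A\delta$, $2A\delta$ and $1-p-A\delta$. Assume that for every $i$,*
$$\pm(X_{t_0,i}-K_i)>b'\ \text{ on }\{\Theta=\pm\},\qquad|X_{t_0,i}-K_i|\le b\ \text{ on }\{\Theta=0\}. \tag{3.6}$$
*Then the model has a calibrated continuation, to any finite set of later maturities ending at $1$, in which the events $\{X_{1,i}>K_i\}$ coincide a.s.*

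*Proof.* The states $\pm$ will be absorbing. The state $0$ is a pool of undecided paths, which is emptied at rate $A$ into each of them. In Steps 1–3 we fix an asset and drop the index $i$.

*Step 1: the law in each state.* Put
$$m^\pm(t):=A(1-t)\pm\big(\mu_t(K,\infty)-p\big).$$
Then $m^\pm(1)=0$ and
$$g^\pm(t):=-\tfrac{d}{dt}m^\pm(t)=A\pm\partial_x\vartheta(t,K)\in[A/2,3A/2]. \tag{3.7}$$
The parts of $\mathbb P(X_{t_0}\in\cdot\,,\Theta=0)$ above and below $K$ have masses $m^\pm(t_0)$. Let $\ell^\pm$ be these parts, normalised to mass one. Define
$$\lambda_t:=m^+(t)\ell^++m^-(t)\ell^-,\qquad\alpha^\pm_t:=(\mu_t-\lambda_t)|_{\{\pm(x-K)>0\}}.$$
By (3.7), $\lambda_t\le(1-\frac{t-t_0}{3\delta})\mu_{t_0}$. Since $\partial_t\rho=\partial_{xx}\vartheta$, (3.5) gives $\mu_t\ge(1-\Lambda^2(t-t_0))\mu_{t_0}$ on $[K-b,K+b]$. As $3\Lambda^2\delta\le1$, the measures $\alpha_t^\pm$ are nonnegative.

The masses of $\alpha_t^+,\lambda_t,\alpha_t^-$ are $p-A(1-t)$, $2A(1-t)$ and $1-p-A(1-t)$. They are the same for all assets. At $t_0$ these measures are the laws of $X_{t_0}$ restricted to the three states.

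*Step 2: arrivals in the absorbing states.* Fix $r\in[t_0,1]$. Write $g=g^+(r)$, $\vartheta=\vartheta(r,\cdot)$ and $e(y)=\int(x-K-y)^+\ell^+(dx)$. Define a measure of mass $A$ by
$$\nu_r^+:=\frac g2\,\ell^++\Big(A-\frac g2\Big)\delta_{K+L},\qquad\text{where}\quad\Big(A-\frac g2\Big)L=\vartheta(K)+\frac g2e(0).$$
Both coefficients lie in $[A/4,3A/4]$, and $0\le e(0)\le b=1/(50\Lambda A)$. Hence
$$50b\le L\le8\Lambda/A\le1. \tag{3.8}$$
We claim that for $y\ge0$,
$$\int(x-K-y)^+\nu_r^+(dx)\le\vartheta(K+y)+g\,e(y), \tag{3.9}$$
with equality at $y=0$. For $y\ge L$ this follows from $\vartheta\ge0$. For $y\le L$, use $A-g/2=g/2-\vartheta'(K)$. The right side of (3.9) minus the left side then equals
$$\big[\vartheta(K+y)-\vartheta(K)-\vartheta'(K)y\big]+\frac g2\int(K+y-x)^+\ell^+(dx).$$
This vanishes at $y=0$, and the bracket is at least $-\Lambda y^2/2$. By (3.6), all paths within $b'$ of $K$ belong to the pool. So $\ell^+$ has density at least $2/(3\Lambda A\delta)$ on $(K,K+b')$, and the second term is at least $y\min(y,b')/(12\Lambda\delta)$.

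It remains to check that $\min(y,b')\ge6\Lambda^2\delta y$. We have $6\Lambda^2\delta\le1$. Also $6\Lambda^2\delta L\le48\Lambda^3\delta/A\le b'$, because $A^2\ge192\Lambda^4$. This proves (3.9).

The right side of (3.9) is the time derivative of the call price of $\alpha_r^+$ at strike $K+y$. Put $\nu^+_{s,t}=\int_s^t\nu_r^+dr$. The measures $\alpha_s^++\nu^+_{s,t}$ and $\alpha_t^+$ live on $(K,\infty)$ and have equal masses. Their call prices are ordered, with equality at $K$. The same argument applies below $K$, with puts. Thus
$$\alpha_s^\pm+\nu^\pm_{s,t}\preceq_{cx}\alpha_t^\pm. \tag{3.10}$$

*Step 3: the pool.* The measures $\mu_s$ and $\mu_t$ have the same mass and first moment. By (3.10), so do $\lambda_s$ and $\lambda_t+\nu^+_{s,t}+\nu^-_{s,t}$.

By (3.7), $\lambda_t\ge(1-3\frac{t-s}{1-s})\lambda_s$. The measure $\lambda_s$ has mass $2A(1-s)$ and lives on an interval of length $2b$. So (G2) gives
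$$G_{\lambda_s}(v)-G_{\lambda_t}(v)\le12Ab(t-s)\bar v.$$
On the other hand, $\nu_r^+$ has mass at least $A/4$ in $[K,K+b]$ and at least $A/4$ at $K+L$. By (3.8), $D(\nu_r^+)\ge A(L-b)/4\ge12Ab$. Using (G2) again,
$$G_{\lambda_s}\le G_{\lambda_t}+G_{\nu^+_{s,t}}+G_{\nu^-_{s,t}}. \tag{3.11}$$

*Step 4: the joint model.* Consider a step $s<t$. If the state is $0$, draw the next state independently of the past. It is $0$ with probability $\frac{1-t}{1-s}$, and each of $\pm$ with probability $\frac{t-s}{2(1-s)}$.

By Step 3, Lemma 2.3 applies to each asset, with $\alpha$ the normalisation of $\lambda_s$ and $n_\theta$ the normalisations of $\lambda_t$ and $\nu^\pm_{s,t}$. Move each asset by its kernel from that lemma. On the paths now in state $\pm$, old and new, the asset has law $\alpha_s^\pm+\nu_{s,t}^\pm$. Move it to $\alpha_t^\pm$ by a martingale kernel, which exists by (3.10).

Both moves preserve the conditional mean given the whole past, and the laws in the three states are now $\alpha_t^+,\lambda_t,\alpha_t^-$. At time $1$ the pool is empty. So $X_{1,i}>K_i$ exactly when the state is $+$. ∎

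*Proof of Theorem 3.5.* Assumption 3.4 is invariant under reflection of an asset, so we may take $w_i>0$. We have $c(x)\le\sum_i(w_ix_i-K_i)^+$, with equality when all the terms $w_ix_i-K_i$ have the same sign. It is thus enough, for each finite set of maturities, to find a calibrated model in which all assets exceed their upper $p$-quantiles together.

Drive all the equations (3.4) by the same $W$. Rescale, keeping the same letters, to
$$\frac{X_{Tt,i}-x_i}{\sigma_i(0,x_i)\sqrt T},\qquad\frac{W_{Tt}}{\sqrt T},\qquad t\in[0,2].$$
The rescaled maps $\psi_i$ are increasing in $x$ and tend locally uniformly to the identity as $T\to0$. They satisfy
$$|\psi_i(t,X_{t,i})-W_t|\le2B\sqrt T. \tag{3.12}$$
Let $K_i$ now denote the upper $p$-quantile of $X_{1,i}$, and $k$ that of $W_1$. By (3.12), $K_i\to k$. All limits here are uniform in $p$ and over the volatilities allowed by Assumption 3.4.

Choose $\Lambda=\Lambda(p_0)$ so that the Brownian surface satisfies (3.5) strictly, and has density at most $\Lambda$, on $[\frac12,1]\times[k-2,k+2]$. By Lemma A.1, every asset satisfies (3.5) for small $T$.

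Define $k^\pm$ by $\mathbb P(W_{t_0}>k^\pm)=p\mp A\delta$. Since $|\mathbb P(W_{t_0}>k)-p|\le\Lambda\delta\le A\delta/2$, the density bounds show that these points exist and that
$$2b'\le\pm(k^\pm-k)\le3b/4.$$
Let $\Theta$ be $+$, $0$ or $-$ according as $W_{t_0}$ lies above $k^+$, in $[k^-,k^+]$, or below $k^-$. By (3.12), condition (3.6) holds for small $T$. Use the diffusions up to $t_0$ and Proposition 3.6 afterwards. ∎

## 4. Examples

### 4.1. Marginals of fixed shape

Let $q_{t,i}=a_i(t)q_i$, where $a_i$ is positive and nondecreasing and $q_i$ is the quantile function of a centred atomless law. The shapes $q_i$ may differ between assets. For a step, put $r_i=a_i(s)/a_i(t)$. We say that the *growth ratio is at most $\kappa$* if for every step
$$\max_i(1-r_i)\le\kappa\min_i(1-r_i).$$
For absolutely continuous scales this holds if $(\log a_i)'\le\kappa(\log a_j)'$ for all $i,j$, because $1-e^{-\kappa x}\le\kappa(1-e^{-x})$. When variances are finite, $2(\log a_i)'$ is the ratio of forward variance to total variance. Write $G_i(v)=\int_0^vq_i$.

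**Theorem 4.1.** *For every convex piecewise affine $c$ there is $\kappa>1$, depending only on $c$ and the terminal marginals, such that $\mathsf{MMOT}(c)=\mathsf{OT}(c)$ whenever the growth ratio is at most $\kappa$. For $c(x)=(\sum_iw_ix_i-K)^+$ one may take the following values.*

(i) *If all $w_i>0$ and the comonotone exercise probability is $p\in(0,1)$,*
$$\kappa=\min_i\frac{G_i(p(1-p))+G_i(1-p(1-p))}{G_i(p)}.$$

(ii) *If all shapes have symmetric unimodal densities, $\kappa=3/2$ for all real weights and all strikes, and $\kappa=3$ at the money, that is for $K=0$.*

*Proof.* Take $h=\min_j(1-r_j)$. The second term in (3.1) vanishes, and $\gamma_{t,i}=\gamma_i>0$ does not depend on $t$. So (R) holds when the growth ratio is at most $1+\min_i\gamma_i$, and Theorem 3.1 applies.

(i) Drop the index $i$ and normalise the scale to one. For the cut at $p$,
$$G_\beta(v)=G(pv)+G(p+(1-p)v)-G(p). \tag{4.1}$$
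The function $G_{-\bar Y}$ is piecewise linear, with a single peak of height $G(p)$ at $1-p$. Since $G_\beta$ is concave,
$$1+\gamma=1+\frac{G_\beta(1-p)}{G(p)}=\frac{G(p(1-p))+G(1-p(1-p))}{G(p)}. \tag{4.2}$$

(ii) Here $f:=-q'$ is symmetric about $1/2$ and nonincreasing on $(0,1/2]$. The ratio $q(v)/(\frac12-v)$ is the average of $f$ over $(v,\frac12)$, so it is nonincreasing. Integrating numerator and denominator, $G(v)/(v(1-v))$ is nonincreasing on $(0,\frac12]$ too. By symmetry, (4.2) is therefore at least $2(1-p(1-p))\ge3/2$.

At the money we have $p=1/2$. We claim that $G_\beta\ge G/2$. By symmetry it suffices to take $v\le1/2$. Then (4.1) and $G''=-f$ give
$$2G_\beta(v)-G(v)=\int_0^{v/2}x\Big[f(x)+f(v-x)-2f\big(\tfrac{1-v}2+x\big)\Big]dx.$$
By rearrangement, $\int_0^{v/2}xf(v-x)\,dx\ge\int_0^{v/2}xf(\frac v2+x)\,dx$. Both $f(x)$ and $f(\frac v2+x)$ are at least $f(\frac{1-v}2+x)$. This proves the claim.

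Now take $h=\frac23\max_j(1-r_j)$. If the growth ratio is at most 3, then $r_i=1-h+h\eta_i$ with $|\eta_i|\le1/2$. In the proof of Theorem 3.1, choose $R=\eta_iY$ instead. The first relation in (3.2) is then an equality. The second holds by the claim and the symmetry of $Y$. The rest of that proof is unchanged. ∎

### 4.2. Uniform marginals

For uniform shapes, (4.1) reads $G_\beta=(p^2+(1-p)^2)G\ge G/2$. The last argument then gives $\kappa=3$ for every strike.

The two-maturity basket example of Eckstein et al. (2021, Section 4.1) has half-widths $(1,3)$ and $(2,3)$, so its growth ratio is 2. Its upper bound is therefore exactly $(6-K)^2/24$ for $|K|\le6$. This matches their computed values $2.042$, $1.500$, $1.042$ and $0.667$ for $K=-1,0,1,2$. Their four-maturity example has growth ratio 9 and is not covered.

Some bound on the growth ratio is needed.

**Proposition 4.2.** *Let $\mathbb T=(0,1]$, and let two assets have uniform marginals on $[-t,t]$ and $[-t^\kappa,t^\kappa]$, so that the growth ratio is at most $\kappa$. If $\kappa>7+4\sqrt3\approx13.93$, then $\mathsf{MMOT}(c)<\mathsf{OT}(c)$ for $c(x)=(x_1+x_2)^+$.*

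*Proof.* Equality would give a calibrated model with $X_{1,1}X_{1,2}\ge0$. The absolute values are uniform on $[0,1]$, so $\mathbb E[X_{1,1}X_{1,2}]\ge\int_0^1u(1-u)\,du=1/6$. By (2.1) with $v=1/3$, this forces $H_\kappa\ge1/2$, that is $\kappa\le7+4\sqrt3$. ∎

For $1<\kappa\le3$ in the same example, the earlier maturities strictly lower the bound for the covariance, by (2.1). They lower the bound for no basket call.

The order $\eta$ in Corollary 3.2(ii) is also optimal. Let both terminal laws be uniform on $[-1,1]$. At one earlier date, take centred uniform laws with half-widths $\frac12\pm\eta$. The hypothesis holds with $h=\frac12$. For $c=-|x_1-x_2|$ we have $\mathsf{OT}(c)=0$, while Jensen's inequality gives $\mathsf{MMOT}(c)\le-\eta$.

### 4.3. Gaussian marginals

Here all the earlier maturities together are worth at most a fixed reduction in volatility.

**Proposition 4.3.** *Let $\mu_{t,i}=\mathcal N(0,a_i(t)^2)$, with growth ratio at most $\kappa$. For every convex payoff $c$,*
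$$\mathsf{OT}\big(c(H_\kappa\,\cdot)\big)\le\mathsf{MMOT}(c)\le\mathsf{OT}(c).$$

*Proof.* Put $\eta=\frac{\kappa-1}{\kappa+1}$, so that $H_\kappa^2+\eta^2=1$. Let $P$ be any coupling of $d$ standard normal laws, and let $n^i_{t,\theta}=\mathcal N(a_i(t)H_\kappa\theta_i,\eta^2a_i(t)^2)$. Then $\beta_{t,i}=\mathcal N(0,\eta^2a_i(t)^2)$.

Let $h$ be the midpoint of the range of the numbers $1-r_i$. Then $r_i=1-h+h\eta_i$ with $|\eta_i|\le\eta$, and (3.2) holds for $R=\eta_iY$. In the model of Proposition 3.3, $\mathbb E[X_{T,i}\mid\Theta_T]=H_\kappa a_i(T)\Theta_{T,i}$. Apply Jensen's inequality and maximise over $P$. ∎

For $\kappa=2$ the reduction is below 6%. By (2.1), applied to $(x_1+x_2)^2$, the factor $H_\kappa$ cannot be replaced by anything larger than $\sqrt{(1+H_\kappa)/2}$. The order $(\kappa-1)^2$ of the reduction is thus optimal.

### 4.4. Lognormal marginals

Black–Scholes surfaces with time-dependent volatility satisfy neither Assumption 3.4 nor the hypothesis of Theorem 4.1. For them we obtain equality up to an exponentially small error.

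**Proposition 4.4.** *Let $\mu_{t,i}$ be the law of $e^{\sigma Z-\sigma^2/2}$, with $Z$ standard normal and $\sigma=a_i(t)\le\varepsilon\le1$. Suppose the $a_i$ have growth ratio at most $\kappa<3/2$. There are $C,c_0>0$, depending only on $\kappa$, such that for every $c(x)=(\sum_iw_ix_i-K)^+$,*
$$\mathsf{OT}(c)-\mathsf{MMOT}(c)\le Ce^{-c_0/\varepsilon}\sum_i|w_i|.$$

*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $L^2=4c_0/\varepsilon$ and $\zeta=2\Phi(-L)$, with $c_0$ to be chosen small. By enlarging $C$ we may assume $L\ge1$.

Split each marginal into a *core*, where $Z\in[z_-,z_+]$, and the remaining *wings*. We choose $z_-+z_+=\sigma$ and $\Phi(z_+)-\Phi(z_-)=1-\zeta$. Both parts then have conditional mean one. Since $G_{\mu_t}$ is concave, the normalised wings have the function
$$G(v)=\zeta^{-1}\min\{G_{\mu_t}(\zeta v),\,G_{\mu_t}(1-\zeta+\zeta v)\}.$$
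It increases in $t$, so the wings form a surface.

The centred quantile function of the core is $q^\sigma(u)=e^{\sigma z-\sigma^2/2}-1$, where $\Phi(z)=\Phi(z_+)-(1-\zeta)u$. Differentiating in $\sigma$ gives $\dot z_-+\dot z_+=1$ and $\varphi(z)\dot z=\varphi(z_\pm)\dot z_\pm$. Hence $0\le\dot z\le1$, and
$$\big|\partial_\sigma\log(-\partial_uq^\sigma/\sigma)\big|=|z+\sigma\dot z-\sigma+z\dot z|\le5L. \tag{4.3}$$
As $\sigma\to0$, $q^\sigma/\sigma$ tends to the quantile function of a truncated normal law, which is symmetric and unimodal.

Recall that $G(v)=\int_0^1(\min(u,v)-uv)(-q'(u))\,du$. For any cut into at most two cells, (4.2), (4.3) and (3.3) now give
$$1+\gamma\ge\tfrac32e^{-10\varepsilon L},\qquad D\ge\sigma/C',\qquad\|q^{r\sigma}-rq^\sigma\|_\infty\le C'L^2\sigma^2(1-r),$$
where $C'$ is universal as long as $\varepsilon L\le1$. For the last bound, we estimate a centred function by the integral of its absolute derivative.

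With $h=\min_j(1-r_j)$, the left side of (3.1) is at most
$$h\Big[\frac{\kappa-1}{\frac32e^{-20\sqrt{c_0}}-1}+4\kappa C'^2c_0\Big].$$
This is at most $h$ for small $c_0$. The construction of Theorem 3.1 thus gives a model for the cores which attains their OT bound.

Mix it, with weights $1-\zeta$ and $\zeta$, with any model calibrated to the wings. Since $c$ is Lipschitz, the Cauchy–Schwarz inequality shows that both the price in this mixture and $\mathsf{OT}(c)$ lie within $C\sqrt\zeta\sum_i|w_i|$ of the OT bound of the cores. Finally, $\sqrt\zeta\le e^{-L^2/4}$. ∎

## 5. A structural result on copulas

We now ask when the earlier maturities exclude no copula at all. In this section $\mathbb T$ is finite.

**Definition 5.1.** Surfaces $(\mu_{t,i})_t$, $i\le d$, have the *Sklar property* if every coupling of the terminal marginals is attainable, in every finite market whose assets each carry one of these surfaces. Several assets may carry the same surface.

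The attainable laws form a compact convex set. So the property is equivalent to $\mathsf{MMOT}=\mathsf{OT}$ for all payoffs in all such markets.

By *random weights* we mean a random sequence $\omega=(\omega_j)_{j\ge1}$ with $\omega_j\ge0$ and $\sum_j\omega_j\le1$. For a law $\nu$ on $\mathbb R^k$ with mean $m$, put
$$\omega\star\nu:=\mathcal L\Big(m+\sum_j\omega_j(\xi_j-m)\Big),$$
where the $\xi_j\sim\nu$ are independent of each other and of $\omega$. Write $\omega\preceq\omega'$ if $\omega\star\nu\preceq_{cx}\omega'\star\nu$ for all $k$ and $\nu$. By Jensen's inequality, $\omega\preceq(1,0,\dots)$ always holds.

**Example 5.2.** The weights $(r,0,\dots)$ rescale $\nu$ about its mean, and they increase with $r$. The weights $(1/n,\dots,1/n,0,\dots)$ give the average of $n$ independent copies, and they decrease with $n$.

**Theorem 5.3.** *The surfaces have the Sklar property if and only if there are random weights $(\omega^t)_{t\in\mathbb T}$, increasing for $\preceq$ and with $\omega^T=(1,0,\dots)$, such that*
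$$\mu_{t,i}=\omega^t\star\mu_{T,i}\qquad\text{for all }t\text{ and }i.$$

With two maturities the monotonicity is automatic.

The proof uses the following representation (Kallenberg, 2005, Theorem 1.25). Let $M$ be a random probability measure on $[0,1]$. Suppose that $(M(B_1),\dots,M(B_n))$ is exchangeable for all disjoint Borel sets of equal length. Then in law
$$M=\Big(1-\sum_j\omega_j\Big)\mathrm{Leb}+\sum_j\omega_j\delta_{U_j}, \tag{5.1}$$
for some random weights $\omega$ and uniform variables $U_j$ independent of each other and of $\omega$.

*Proof of Theorem 5.3.* Suppose the weights exist, and let $\pi$ be a coupling of the terminal marginals. The laws $\omega^t\star\pi$ increase in convex order, have the required marginals and end at $\pi$. By Strassen's theorem, $\pi$ is attainable.

Conversely, assume the Sklar property, and write $q_i=q_{\mu_{T,i}}$. Let $\Gamma_N$ be the group of maps of $[0,1]$ that permute the dyadic intervals of length $2^{-N}$ by translations.

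Consider the market with one asset, carrying the $i$-th surface, for each pair $(i,\phi)$ with $i\le d$ and $\phi\in\Gamma_N$. By assumption there is a calibrated model with
$$X_{T,(i,\phi)}=q_i(\phi(U))$$
for a uniform variable $U$, defined on an extension of the probability space if necessary. For $t<T$ let $M_t$ be the conditional law of $U$ given $(X_s)_{s\le t}$, and let $M_T=\delta_U$. Then $M$ is a measure-valued martingale, and
$$\int q_i\circ\phi\,dM_t=X_{t,(i,\phi)}\sim\mu_{t,i}.$$

Let $M^N$ be the image of $M$ under one independent, uniformly chosen element of $\Gamma_N$. It has three properties:

1. it is a martingale, ending in a Dirac mass at a uniform point;
2. $\int q_i\,dM_t^N\sim\mu_{t,i}$ for all $t$ and $i$;
3. its law is invariant under $\Gamma_n$ for every $n\le N$.

The space $\mathcal P([0,1])^{\mathbb T}$ is compact. Along a subsequence, $M^N$ converges in law to some $M^\infty$, which again has property 1. Every $M_t^N$, $N\le\infty$, has mean $\mathrm{Leb}$. Hence
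$$\mathbb E\Big|\int f\,dM_t^N-\int g\,dM_t^N\Big|\le\|f-g\|_{L^1}. \tag{5.2}$$
Approximating by continuous functions, we see that the joint law of the integrals of finitely many $L^1$ functions converges as well. So $M^\infty$ has property 2, and property 3 for every $n$.

Disjoint Borel sets of equal length can be approximated in $L^1$ by disjoint unions of equally many dyadic intervals of one level. By property 3 and (5.2), each $M_t^\infty$ is exchangeable in the sense above. It therefore has the form (5.1), with some weights $\omega^t$, and we may take $\omega^T=(1,0,\dots)$.

For any integrable $f:[0,1]\to\mathbb R^k$, the integral $\int f\,dM_t^\infty$ then has law $\omega^t\star\mathcal L(f(U))$. Taking $f=q_i$ gives $\mu_{t,i}=\omega^t\star\mu_{T,i}$. For general $f$ these integrals form a martingale, and every law on $\mathbb R^k$ is of the form $\mathcal L(f(U))$. Hence $\omega^t$ increases for $\preceq$. ∎

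**Corollary 5.4.** (i) *If the terminal variances are finite and positive, the Sklar property requires that $\operatorname{Var}\mu_{t,i}/\operatorname{Var}\mu_{T,i}$ does not depend on $i$. For marginals of fixed shape this is also sufficient.*

(ii) *A lognormal surface whose log-variances satisfy $0<v_s<v_T$ for some $s\in\mathbb T$ does not have the Sklar property.*

*Proof.* (i) The ratio equals $\mathbb E\sum_j(\omega_j^t)^2$. Sufficiency follows from Example 5.2.

(ii) Normalise the mean to one, and suppose that $\mu_s=\omega\star\mu_T$. Since $v_s>0$, there is $r>0$ with $P_r:=\mathbb P(\max_j\omega_j\ge r)>0$. The weighted average dominates each of its terms $\omega_j\xi_j$. Comparing $n$-th moments gives
$$e^{n(n-1)v_s/2}\ge P_r\,r^ne^{n(n-1)v_T/2},$$
which fails for large $n$. ∎

So even for identical Black–Scholes assets, once there are enough of them, a single earlier maturity strictly lowers the robust price of some payoff.

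## Appendix A. Density estimates

**Lemma A.1.** *Let $\sigma$ and $\rho$ be the volatility and density of a rescaled asset in the proof of Theorem 3.5. Its call prices satisfy $\partial_tC=\vartheta=\frac12\sigma^2\rho$, extended by zero outside the state space. As $T\to0$, the functions $\rho$ and $\vartheta$, with their first two space derivatives, converge to those of Brownian motion. The convergence is uniform on compact subsets of $(0,2)\times\mathbb R$ and over all volatilities allowed by Assumption 3.4.*

*Proof.* The rescaled volatility tends to $1$ in $C^3$ on compact sets, uniformly over the class. The marginals solve $\partial_t\rho=\frac12\partial_{xx}(\sigma^2\rho)$ in the sense of distributions, so $\rho$ is smooth by hypoellipticity. Tanaka's formula then gives the expression for $\partial_tC$ (Dupire, 1994).

Since $\rho\ge0$ has unit mass, Moser's local maximum principle bounds it uniformly on compact sets. The interior Schauder estimates then bound it in $C^{1+\alpha/2,\,2+\alpha}$ on compact sets; see Lieberman (1996) for both results. By the Arzelà–Ascoli theorem, any sequence of such densities with $T\to0$ has a subsequence converging locally in $C^{1,2}$. By (3.12), the limit is the Gaussian kernel. ∎

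## References

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 43(2):904–924.

Beiglböck, M., Henry-Labordère, P., and Penkner, F. (2013). Model-independent bounds for option prices: a mass transport approach. *Finance Stoch.*, 17(3):477–501.

Breeden, D. T. and Litzenberger, R. H. (1978). Prices of state-contingent claims implicit in option prices. *J. Business*, 51(4):621–651.

Carlier, G. and Ekeland, I. (2010). Matching for teams. *Econom. Theory*, 42(2):397–418.

Che, C., Das, P., Lim, T., and Sun, Y. (2026). Observable-augmented martingale optimal transport for robust pricing and hedging of multi-asset exotics. arXiv:2612.02887.

Che, C., Lim, T., and Sun, Y. (2026). Dual attainment in multi-period multi-asset martingale optimal transport and its computation. arXiv:2602.02996.

Dhaene, J., Denuit, M., Goovaerts, M. J., Kaas, R., and Vyncke, D. (2002). The concept of comonotonicity in actuarial science and finance: theory. *Insurance Math. Econom.*, 31(1):3–33.

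Dupire, B. (1994). Pricing with a smile. *Risk*, 7(1):18–20.

Eckstein, S., Guo, G., Lim, T., and Obłój, J. (2021). Robust pricing and hedging of options on multiple assets and its numerics. *SIAM J. Financial Math.*, 12(1):158–188. arXiv:1909.03870.

Hamza, K. and Klebaner, F. C. (2007). A family of non-Gaussian martingales with Gaussian marginals. *J. Appl. Math. Stoch. Anal.*, Art. ID 92723.

Hiew, J. Z.-G., Lim, T., Pass, B., and Cruz de Souza, M. (2023). Dimension reduction in martingale optimal transport: geometry and robust option pricing. arXiv:2309.04947.

Hirsch, F., Profeta, C., Roynette, B., and Yor, M. (2011). *Peacocks and Associated Martingales, with Explicit Constructions*. Springer.

Hobson, D., Laurence, P., and Wang, T.-H. (2005). Static-arbitrage upper bounds for the prices of basket options. *Quant. Finance*, 5(4):329–342.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

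Leskelä, L. and Vihola, M. (2017). Conditional convex orders and measurable martingale couplings. *Bernoulli*, 23(4A):2784–2807.

Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.

Lim, T. (2016). Multi-martingale optimal transport. arXiv:1611.01496.

Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

Sester, J. (2023). On intermediate marginals in martingale optimal transportation. arXiv:2307.09710.

Sklar, A. (1959). Fonctions de répartition à $n$ dimensions et leurs marges. *Publ. Inst. Statist. Univ. Paris*, 8:229–231.

Strack, P. and Yang, K. H. (2024). Privacy-preserving signals. *Econometrica*, 92(6):1907–1938.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36(2):423–439.
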